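# How Normal Can the Studentized Median Be? Minimax Rates and a Golden-Ratio Threshold for the m-out-of-n Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The m-out-of-n bootstrap supplies a standard error for the sample median, and has recently been advocated as a route to more accurate two-sided tests. We ask how accurate such tests can be made, by this or any other standard error.

We answer the question for densities of Hölder smoothness $s\in[1,2]$. Over all standard errors, the smallest worst-case Kolmogorov distance between the absolute Studentized median and the half-normal law has exact order
$$\min\{n^{-s/(s+1)},\ (n\log n)^{-s^2/(2s+1)}\}.$$
For the m-out-of-n bootstrap the distance has exact order $m^{-s/2}+\sqrt m/n$. A well-tuned bootstrap is therefore rate optimal if and only if $s<(1+\sqrt5)/2$. For Lipschitz densities, nothing improves on the rate of the ordinary bootstrap. For $s=2$, an explicit standard error lowers the classical Hall–Sheather rate $n^{-2/3}$ to $(n\log n)^{-4/5}$, and this is best possible.

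## 1 Introduction

The standard error of a median was among the first applications of the bootstrap (Efron, 1979), and it is an awkward one. Hall and Martin (1991) showed that the resulting two-sided tests have level error of order $n^{-1/2}$, whereas smooth statistics give $n^{-1}$. A natural remedy is to resample only $m\le n$ points (Bickel, Götze and van Zwet, 1997).

Let $\hat\mu_n$ be the median of $n$ independent observations with population median $\mu$. Given a positive statistic $\hat\sigma$, the **Studentized median** is
$$T=\sqrt n(\hat\mu_n-\mu)/\hat\sigma .$$
Two-sided tests and symmetric intervals compare $|T|$ with normal critical values.

Banerjee and Chakrabarty (2025) study the m-out-of-n choice of $\hat\sigma$. For a Lipschitz density, they state an Edgeworth expansion for the conditional law of the resampled statistic. They argue from it that two-sided tests improve on the ordinary bootstrap at an extra cost of order $1/m$, and they suggest $m\propto n^{1/3}$. The level of a test, however, depends on the sampling law of $T$. We determine how close to normal that law can be made in the two-sided sense. Our contributions are as follows.

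- **A lower bound for every Studentization.** Theorem 1 applies to all measurable, possibly randomized $\hat\sigma$. It assumes no equivariance, consistency or moments.
- **The exact error of the m-out-of-n bootstrap.** Theorem 2 gives matching upper and lower bounds for every odd $m\le n$.
- **A standard error that beats the bias–variance rate.** Theorem 3 attains the lower bound, including its logarithm, wherever the bootstrap does not. It works by adding a noisy estimate of the squared error of the median itself.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 states the results with proof sketches, Section 5 draws consequences, and Section 6 discusses limitations. The appendices contain the full proofs.

## 2 Background and Related Research

Consistency of the bootstrap variance of a quantile is due to Ghosh et al. (1984) and Babu (1986). Hall and Martin (1988) found its relative error $n^{-1/4}$, and Cheung and Lee (2005) reduced this by taking $m<n$. For a standard error based on a difference of two order statistics, Hall and Sheather (1988) obtained two-sided error $O(n^{-2/3})$ with two derivatives of the density. Their rate balances the bias of $\hat\sigma$ against its variance. Kaplan (2015) refined their expansion and used non-normal critical values. Intervals constructed separately for each level can be more accurate (Chen and Hall, 1993; Ho and Lee, 2005; Goldman and Kaplan, 2017), but they do not provide one standard error that serves all levels.

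Worst-case coverage error was studied by Hall and Jing (1995). Calonico, Cattaneo and Farrell (2020) optimize it within a family of local polynomial intervals, where the best rate is $n^{-s/(s+1)}$. Cai, Lu and Zhang (2026) show that, for sums under a sufficiently weak dependence condition, no variance estimator guarantees a root-$n$ Berry–Esseen bound. We know of no earlier lower bound over all Studentizations of a quantile.

The last step of our lower bound is a bias–variance inequality in the manner of Low (1995) and Derumigny and Schmidt-Hieber (2023). We also use Stein's (1972) equation, and integration by parts against a prior as in the van Trees inequality (Gill and Levit, 1995). The main new difficulty is that $\hat\sigma$ may depend on $\hat\mu_n-\mu$, so that its noise need not show in the law of $T$.

**Open question.** Can any standard error improve on the rates of Hall–Martin and Hall–Sheather, and when is the m-out-of-n bootstrap optimal?

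## 3 Problem Statement

We write $\Phi,\phi$ for the standard normal distribution function and density. Constants $c,C>0$ may change between lines and are uniform over the class below, and $n$ is always large enough. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $W=O_*(a)$ if $\|W\|_p\le C_pa$ for every $p<\infty$.

**Data-generating process.** Fix $M>0$ and $s\in[1,2]$. The class $\mathcal F_s$ consists of the distributions on $[-\frac12,\frac12]$ with an $M$-Lipschitz density satisfying $\frac12\le f\le2$. If $s>1$, we also require $|f'(x)-f'(y)|\le M|x-y|^{s-1}$.

We observe $n=2k-1$ independent draws from $F\in\mathcal F_s$, so that $\hat\mu_n=X_{(k)}$. Put
$$\sigma=\frac1{2f(\mu)},\qquad V=2F(\hat\mu_n)-1,\qquad Z=\sqrt n\,V .$$
The density of $Z$ is proportional to $(1-z^2/n)_+^{k-1}$. Thus $Z$ is sub-Gaussian and is within $O(1/n)$ of $\mathcal N(0,1)$ in total variation.

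**Studentization.** For a statistic $\hat\sigma$ with values in $(0,\infty)$, define
$$\mathcal E_n(\hat\sigma)=\sup_{F\in\mathcal F_s}\ \sup_{t>0}\big|\mathbb P_F(|T|\le t)-(2\Phi(t)-1)\big| .$$
For odd $m$, let $\hat\mu_m^{(boot)}$ be the median of $m$ draws with replacement from the sample. As in equation (B.2) of Banerjee and Chakrabarty (2025), set
$$(\hat\sigma_m^{(boot)})^2=m\,\mathbb E\big[(\hat\mu_m^{(boot)}-\hat\mu_n)^2\mid X_1,\dots,X_n\big].$$

### 3.1 Goals

We seek the order of $\inf_{\hat\sigma}\mathcal E_n(\hat\sigma)$, the order of $\mathcal E_n(\hat\sigma_m^{(boot)})$, and an explicit optimal standard error.

## 4 Theoretical Results

Put $r_n=\min\{n^{-s/(s+1)},(n\log n)^{-s^2/(2s+1)}\}$.

**Theorem 1.** *Let $1\le s\le2$. There is $c>0$ such that, for all large odd $n$, every possibly randomized $\hat\sigma$ satisfies $\mathcal E_n(\hat\sigma)\ge c\,r_n$.*

**Sketch of proof.** A large error in the sample median resembles a jump of the density at $\mu$. We split such a jump into smooth dyadic pieces and put a prior on their amplitudes. Noise in $\hat\sigma$ must then distort the law of $|T|$, unless it is correlated with $Z^2-1$. That correlation is essentially a second derivative, in the direction of the jump, of the error in the law of $|T|$. This error is small on the whole family, which bounds the derivative and hence the noise. An estimator with so little noise must have a large bias. See Appendix A.

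### 4.1 The Exact Error of the m-out-of-n Bootstrap

**Theorem 2.** *Let $1\le s\le2$. Uniformly over odd $m$ with $1\le m\le n$,*
$$\mathcal E_n(\hat\sigma_m^{(boot)})\asymp m^{-s/2}+\sqrt m/n .$$

**Sketch of proof.** After rescaling, the uniform order statistics on each side of the median are independent of $Z$. Conditioning on them gives an expansion in which the bias of $\hat\sigma_m^{(boot)}$ contributes $m^{-s/2}$ and its variance contributes $\sqrt m/n$. Two fixed distributions show that both terms are needed. See Appendix B.

### 4.2 Beyond the Bias–Variance Rate

Noise in $\hat\sigma$ makes the tails of $T$ too heavy. One could compensate by enlarging $\hat\sigma$ when $Z^2$ is large. Although $Z$ is unobserved, the spacings carry a weak signal about it: they are stretched by $1+V$ to the left of the sample median and by $1-V$ to the right. Define
$$\zeta(i)=\log\frac{X_{(k-i)}-X_{(k-2i)}}{X_{(k+2i)}-X_{(k+i)}},\qquad \xi(i)=\frac{\sqrt n}2\{2\zeta(i)-\zeta(2i)\}.$$
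The combination in $\xi(i)$ cancels the slope of the density.

For an integer $L\ge1$, put $b=(nL)^{-s/(2s+1)}$ and $d=\lceil nb\rceil$. Let $D$ be the least power of $4$ for which $\omega^2:=81n^2/(16LD^2)\le d$. Let $\lambda\in[\frac1{4d},\frac1{2d}]$ be the smaller root of
$$2\lambda=\frac1{2d}+\lambda^2\omega^2. \tag{4.1}$$
Our standard error is
$$\tilde\sigma=\frac k{2d}\big(X_{(k+d)}-X_{(k-d)}\big)\exp\Big(\frac1{4d}+\lambda\hat H\Big),\qquad \hat H=\frac1L\sum_{j=1}^L\xi(4^jD)\,\xi(4^{-j}D).$$

**Theorem 3.** *Let $\frac32\le s\le2$. There is $\tau>0$ such that, whenever $4^L\le n^\tau$,*
$$\mathcal E_n(\tilde\sigma)\le C(nL)^{-s^2/(2s+1)} .$$

**Sketch of proof.** The statistic $\hat H$ estimates $Z^2-1$ with a diverging variance of about $\omega^2$. The total variance of $\log\tilde\sigma$ is about $\frac1{2d}+\lambda^2\omega^2$, and it changes $\mathbb P(|T|\le t)$ by that amount times $t(1-t^2)\phi(t)$. The signal in $\hat H$ contributes $-2\lambda t(1-t^2)\phi(t)$. By (4.1) the two effects cancel for every $t$, leaving the bias $O(b^s)$. See Appendix C.

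**Remark.** With $s=2$ and $L=1$, the estimator uses fourteen order statistics and already has error $O(n^{-4/5})$.

We have $s/(s+1)>s^2/(2s+1)$ exactly when $s^2<s+1$. Taking $m\asymp n^{2/(s+1)}$ in Theorem 2 and $L\asymp\log n$ in Theorem 3 therefore gives our main conclusion.

**Corollary 1.** *For $1\le s\le2$, we have $\inf_{\hat\sigma}\mathcal E_n(\hat\sigma)\asymp r_n$ and $\min_m\mathcal E_n(\hat\sigma_m^{(boot)})\asymp n^{-s/(s+1)}$. The two orders agree if and only if $s<(1+\sqrt5)/2$.*

**On the choice of $m$.** The worst-case errors compare as follows.

| $s$ | $m\asymp n^{1/3}$ | $m=n$ | $m\asymp n^{2/(s+1)}$ | best standard error |
|---|---|---|---|---|
| $1$ | $n^{-1/6}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3/2$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-3/5}$ |
| $2$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $(n\log n)^{-4/5}$ |

Under a Lipschitz assumption alone, every $m=o(n)$ has a strictly worse rate than $m=n$.

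## 5 Applications

**Two-sided p-values.** The quantity $\mathcal E_n(\hat\sigma)$ is exactly the worst-case Kolmogorov distance from the null p-value $2\{1-\Phi(|T|)\}$ to the uniform law. Corollary 1 gives the best possible calibration of such p-values.

**Data-driven resampling.** Theorem 1 covers standard errors with a selected $m$, such as those based on the rule of Bickel and Sakov (2008). It also covers smoothed, extrapolated and Monte Carlo versions.

**Markov chains.** An independent sequence is a regenerative chain. Theorem 1 therefore holds over any class of chains that contains the independent sequences with marginals in $\mathcal F_s$.

## 6 Conclusion

Below the golden ratio, balancing bias against variance is optimal, and the m-out-of-n bootstrap achieves that balance. From the golden ratio on, it pays to correlate the standard error with the error of the median.

**Limitations and outlook.** We treat the median, odd sample sizes and known $s\in[1,2]$. The lower bound concerns a single standard error used with normal critical values at all levels. It does not restrict intervals tuned to one level. The results are asymptotic, and we make no claim about $\tilde\sigma$ in small samples. Adaptation to $s$ and the range $s>2$ remain open.

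## Appendix A: Proof of Theorem 1

Notation introduced here is local to this appendix. Fix $\hat\sigma$ and put $\epsilon=\mathcal E_n(\hat\sigma)+1/n$. Any auxiliary randomization is counted as part of the data; it does not affect likelihood ratios.

**Step I (the family).** Let $h=n^{-1/(2s+1)}$, so that $n^{-1/2}=h^{s+1/2}$. Put $h_j=2^{-j}h$, and choose $J\ge0$ with $h^s\le h_J<2h^s$.

Fix a smooth odd function $\chi$ that vanishes on $[0,1]$, equals $1$ on $[2,\infty)$, and has $\int_0^2\chi=2$. Put $\chi_j=\chi(\cdot/h_j)$ and $\rho_j=\chi_j-\chi_{j-1}$. Then $\rho_j$ is supported in $h_j\le|y|\le4h_j$ and integrates to zero on each half-line. For a small constant $a>0$ and $\theta\in[-2,2]^{J+1}$, define
$$\mu=\tfrac12ah^s\theta_0,\qquad w=a\sum_{j=1}^J\theta_jh_j^s\rho_j,\qquad f_\theta(x)=1+2\mu\chi_0(x)+w(x-\mu).$$
At most three of the supports overlap at any point, so
$$|w^{(i)}(y)|\le C_ia|y|^{s-i}\mathbf 1\{h_J\le|y|\le2h\}. \tag{A.1}$$
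Hence $|w'(x)-w'(y)|\le Ca|x-y|^{s-1}$: use $i=2$ if $|x-y|\le|x|/2$, and $i=1$ otherwise. For small $a$, the density $f_\theta$ satisfies the smoothness constraints with $M/2$ in place of $M$. It has median $\mu$, satisfies $|f_\theta-1|\le Ch^s$, and equals $1$ within distance $h^s/2$ of $\mu$.

Put $Y=2\sqrt n(\hat\mu_n-\mu)$. Then $|Y|\le2|Z|$, and $Y=Z$ w.o.p.

Give $\theta$ the prior $\pi\propto\prod_j\exp\{-1/(1-\theta_j^2)\}$ on $(-1,1)^{J+1}$. Let $\mathcal L=\prod_lf_\theta(X_l)$, and let $\mathbb E$ denote expectation under the joint density $\pi\mathcal L$. With the data held fixed, define
$$\partial_j=a^{-1}h^{1/2}2^{js}\frac{\partial}{\partial\theta_j},\qquad \partial_+=\sum_{j\ge1}\partial_j,\qquad \partial=\partial_0+\partial_+ .$$
Then $\partial_0Y=-1$, $\partial_+Y=0$ and $\partial_0^i\log\pi=O_*(h^{i/2})$. Set
$$\Lambda_i=\frac{(Y-\partial_0)^i(\pi\mathcal L)}{\pi\mathcal L},\qquad R=Y-\partial\log\mathcal L .$$
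The next two lemmas are proved after the theorem.

**Lemma 1.** *For $i\le4$, $\Lambda_i=O_*(h^{i/2})$. Moreover $R=O_*(h^{s/2})$ and $\partial_+\log\mathcal L=O_*(h^{1/2})$, while $\partial R$ and $\partial_+R$ are $O_*(h^{(s+1)/2})$.*

**Lemma 2.** *Let $g$ be a bounded function of $\theta_0$ and the data, and put $A(\theta)=\mathbb E_\theta g$. Suppose $\mathbb Eg^2\le Cv$ and $|A|\le C\epsilon$ on $[-2,2]^{J+1}$. Then, for every integer $\ell\ge0$,*
$$\Big|\int A\,\partial^2\pi\,d\theta\Big|\le Ch\big(\epsilon2^{\ell s}+\sqrt{v\log n}\,2^{-\ell/2}\big).$$

**Step II (test functions).** Let $\kappa=1/(4\hat\sigma^2)$, so that $T^2=\kappa Y^2$. Put
$$q=\min(\kappa-1,1),\qquad v=\mathbb Eq^2 .$$
For $i=1,2$, let $g_i(y,\kappa)=e^{-i\kappa y^2/2}-e^{-iy^2/2}$. Both $|T|$ and $|Y|$ are within $C\epsilon$ of the half-normal law in Kolmogorov distance. Therefore
$$|\mathbb E_\theta g_i(Y,\kappa)|\le C\epsilon\quad\text{for all }\theta. \tag{A.2}$$
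We can write
$$g_i=q\,u_i(y)+t_i(y,\kappa),\qquad u_i(y)=-\tfrac i2y^2e^{-iy^2/2},\qquad |t_i|\le Cq^2 .$$
This is Taylor's theorem if $\frac12\le\kappa\le2$, and follows from boundedness otherwise. In particular $|g_i|\le C|q|$.

Let $\Psi_i(\kappa)=\int g_i\phi\,dy=(1+i\kappa)^{-1/2}-(1+i)^{-1/2}$ and $c_*=\Psi_2'(1)/\Psi_1'(1)$. Put $g_*=g_2-c_*g_1$, and define $u_*,t_*,\Psi_*$ in the same way. We have $\Psi_1'<0$, and the ratio $\Psi_2'/\Psi_1'=2\{(1+\kappa)/(1+2\kappa)\}^{3/2}$ has a negative derivative. So $\Psi_*$ decreases on $(0,1)$, increases on $(1,\infty)$, and has $\Psi_*''(1)>0$. Consequently
$$\int u_*\phi=0,\qquad \int t_*\phi\,dy=\Psi_*(\kappa)\ge cq^2. \tag{A.3}$$

**Step III (only one correlation matters).** Let $\mathcal D=y-d/dy$. Let $\Gamma$ be a smooth function of $y$ that may also depend on the data. Integration by parts in $\theta_0$ gives
$$\mathbb E[(\mathcal D^i\Gamma)(Y)]=\mathbb E[\Gamma(Y)\Lambda_i] \tag{A.4}$$
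whenever both sides are integrable.

If $\int u\phi=0$, then $\mathcal Su(y)=\phi(y)^{-1}\int_y^\infty u\phi$ solves $\mathcal D\mathcal Su=u$. The operator $\mathcal S$ is bounded in supremum norm and preserves polynomial growth. It satisfies $\int(\mathcal Su)P'\phi=\int uP\phi$ for polynomials $P$.

Let $u$ be smooth, even and of polynomial growth, with Hermite expansion beginning $c_0(u)+c_2(u)(y^2-1)$. The remainder is orthogonal to cubics, so $\mathcal S$ can be applied to it four times. By (A.4) and Lemma 1,
$$\mathbb E[qu(Y)]=c_0(u)\mathbb Eq+c_2(u)\Theta+O(h^2\sqrt v),\qquad \Theta:=\mathbb E[q(Y^2-1)]. \tag{A.5}$$
Lemma 1 also gives $\mathbb E[q^2|\Lambda_i|]\le h^{1/4}v+C/n$ for $i=1,2$, by splitting at $|\Lambda_i|=h^{1/4}$.

Put $\Delta=h^2\sqrt v+h^{1/4}v+1/n$. Applying (A.5) to $u_*$ and (A.4) to $\mathcal S(t_*-\Psi_*)$, we get
$$\mathbb Eg_*=c_2(u_*)\Theta+\mathbb E\Psi_*(\kappa)+O(\Delta).$$
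Next, $c_0(\mathcal D^2u_1)=0$ and $c_2(\mathcal D^2u_1)=c_0(u_1)=\Psi_1'(1)\ne0$. Hence
$$\mathbb E[g_1\Lambda_2]=\mathbb E[q\,\mathcal D^2u_1(Y)]+\mathbb E[t_1\Lambda_2]=\Psi_1'(1)\Theta+O(\Delta).$$
Eliminate $\Theta$ and use (A.2) and (A.3). After absorbing the term $h^{1/4}v$, we obtain
$$v\le C\big(\epsilon+h^2\sqrt v+|\mathbb E[g_1\Lambda_2]|\big). \tag{A.6}$$

**Step IV (bounding the correlation).** Neither $g_1$ nor $Y$ depends on $\theta_1,\dots,\theta_J$. Total derivatives in these variables integrate to zero, so
$$\mathbb E[g_1\Lambda_2]=\int g_1(Y-\partial)^2(\pi\mathcal L)=\int g_1\big\{\pi\mathcal L(R^2-\partial R)-2R\mathcal L\,\partial\pi+\mathcal L\,\partial^2\pi\big\}.$$
Integrate the term containing $\partial_+\pi$ by parts. With $A(\theta)=\mathbb E_\theta g_1$, the right side becomes
$$\mathbb E\Big[g_1\big\{R^2-\partial R-2R\,\partial_0\log\pi+2\partial_+R+2R\,\partial_+\log\mathcal L\big\}\Big]+\int A\,\partial^2\pi\,d\theta .$$
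By Lemma 1, the expectation is $O(\sqrt v\,h^{(s+1)/2})$. Insert this and Lemma 2 into (A.6), note that $h^2\le h^{(s+1)/2}$, and solve for $v$. For every $\ell\ge0$,
$$v\le C\big(\epsilon+h^{s+1}+h\epsilon2^{\ell s}+h^22^{-\ell}\log n\big). \tag{A.7}$$

**Step V (bias against variance).** Put $b=r_n^{1/s}$ and $v_*=1/(nb)$. The definition of $r_n$ gives
$$b\ge n^{-1/2},\qquad r_n\le v_*,\qquad h^{s+1}=o(v_*),\qquad b^{2s+1}(n\log n)^s\le1. \tag{A.8}$$
Choose $\theta$ with $\mathbb E_\theta q^2\le v$. Let $K$ be smooth, odd, compactly supported and nonnegative on $[0,\infty)$, with $K(y)=y$ on $[0,1]$. For small $a$,
$$\tilde F(x)=F_\theta(x)+ab^{s+1}K((x-\mu)/b)$$
belongs to $\mathcal F_s$ and has median $\mu$.

Passing from $F_\theta$ to $\tilde F$ cannot decrease $\mathbb P(|Y|\le z)$ for any $z$. For $z\in[1,2]$, it raises this probability by $\mathbb P(z<|Z|\le z(1+ab^s))\ge cb^s$. So it raises the mean of $e^{-Y^2/2}$ by at least $cb^s$.

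The $\chi^2$ divergence between the two sample laws is at most $(1+Cb^{2s+1})^n-1\le Cnb^{2s+1}$. By Cauchy–Schwarz, the mean of $g_1$ changes by at most $C\sqrt{nb^{2s+1}v}$. The mean of $e^{-T^2/2}=e^{-Y^2/2}+g_1$ changes by at most $2\epsilon$. Thus
$$2\epsilon\ge r_n\big(c-C\sqrt{v/v_*}\big). \tag{A.9}$$

Suppose that $\epsilon\le\delta^{s+1}r_n$ for a small fixed $\delta$. Take the least $\ell\ge0$ with $h^22^{-\ell}\log n\le\delta v_*$. By (A.8),
$$h\epsilon2^{\ell s}\le\epsilon+C\epsilon n^{-1}(\log n)^s(\delta v_*)^{-s}\le C\delta v_* .$$
Now (A.7) gives $v\le C\delta v_*$, which contradicts (A.9) when $\delta$ is small. Since $1/n=o(r_n)$, the theorem follows. ∎

### A.1 Proof of Lemma 1

Write $f=f_\theta$, $y=x-\mu$ and $e(x)=\operatorname{sgn}y$. For bounded $\psi$, Bernstein's inequality gives
$$n^{-1/2}\sum_l\{\psi(X_l)-\mathbb E_\theta\psi\}=O_*\big(\|\psi\|_2+n^{-1/2}\|\psi\|_\infty\big). \tag{A.10}$$

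We first recall the argument of Bahadur (1966). W.o.p., $|\hat\mu_n-\mu|\le n^{-1/2}\log n$, and $f=1$ on that range. Apply Bernstein's inequality on a grid of mesh $1/n$. W.o.p., the count of every interval in that range is within $n^{1/4}\log^2n$ of its mean. The sum $\sum_le(X_l)$ is twice the signed count between $\mu$ and $\hat\mu_n$, up to $O(1)$. Since $h^{s/2}\ge n^{-1/5}$, we get
$$Y-n^{-1/2}\sum_le(X_l)=O_*(h^{s/2}). \tag{A.11}$$

The first derivatives of $f$ are given by the bounded functions
$$p_0:=\sqrt n\,\partial_0f=\chi_0(x)-\tfrac12w'(y),\qquad p_+:=\sqrt n\,\partial_+f=\chi_J(y)-\chi_0(y).$$
Put $p=p_0+p_+$. Each of $w'$, $\chi_0(x)-\chi_0(y)$, $\chi_J(y)-e$ and $f-1$ has $L^1$ norm $O(h^s)$. Hence
$$\|p/f-e\|_1\le Ch^s,\qquad \|p_0/f-e\|_1+\|p_+\|_1\le Ch .$$
Together with (A.10) and (A.11), this proves the bounds on $R$ and $\partial_+\log\mathcal L$. It also proves $\Lambda_1=Y-\partial_0\log(\pi\mathcal L)=O_*(h^{1/2})$. Using $\int ep_+=0$, we further obtain
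$$\frac1n\sum\frac{p_0^2}{f^2}=1+O_*(h),\qquad \frac1n\sum\frac{p^2}{f^2}=1+O_*(h^s),\qquad \frac1n\sum\frac{pp_+}{f^2}=O_*(h^s), \tag{A.12}$$
where the sums run over the observations.

For $i\ge2$, (A.1) gives
$$\sqrt n\,|\partial_0^if|\le C(\sqrt n|y|)^{1-i}\mathbf 1\{h_J\le|y|\le2h\}.$$
The bound with $i=2$ also holds for $\partial_0\partial_+f$, and $\partial_+^2f=0$. The right side has supremum $O(h^{(i-1)/2})$ and $L^2$ norm $O(h^{(i-1+s)/2})$. Every derivative of $f$ in $\theta$ integrates to zero. So (A.10) yields
$$\sum\frac{\partial_0^if}f=O_*(h^{(i-1+s)/2}),\qquad \sum\frac{\partial_0\partial_+f}f=O_*(h^{(s+1)/2}). \tag{A.13}$$
The bounds on $\partial R$ and $\partial_+R$ now follow from
$$\partial R=-1+\frac1n\sum\frac{p^2}{f^2}-\sum\frac{\partial^2f}f,\qquad \partial_+R=\frac1n\sum\frac{pp_+}{f^2}-\sum\frac{\partial_0\partial_+f}f .$$
In the same way, $\partial_0\Lambda_1=O_*(h)$.

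For $i=3,4$, expand $\partial_0^i\log\mathcal L$ into sums over the observations of products of $r$ factors $\partial_0^jf/f$, with total order $i$.

- If $r=1$, the sum is $O_*(h^{i/2})$ by (A.13).
- If $r=2$, it is at most $Ch^{i/2-1}$ times the fraction of observations within $2h$ of $\mu$. That fraction is $O_*(h)$.
- If $r\ge3$, it is at most $Cn^{1-r/2}h^{(i-r)/2}\le Ch^{i/2}$, because $1/n\le h^3$.

Thus $\partial_0^{i-1}\Lambda_1=O_*(h^{i/2})$ for $i\le4$. The recursion $\Lambda_{i+1}=\Lambda_1\Lambda_i-\partial_0\Lambda_i$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Fix $\theta\in[-1,1]^{J+1}$, and let $\eta$ perturb the coordinates $1,\dots,J$. Then $A(\theta+\eta)=\sum_\alpha c_\alpha(\theta)\eta^\alpha$ is a polynomial. Write $\langle\alpha\rangle=\sum_jj\alpha_j$. We claim that
$$\sum_\alpha c_\alpha(\theta)^2\,2^{(2s+1)\langle\alpha\rangle}\le\mathbb E_\theta g^2. \tag{A.14}$$

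The functions $\psi_j=ah_j^{-1/2}\rho_j(\cdot-\mu)/f_\theta$ are centred under $F_\theta$. By bounded overlap, their Gram matrix is at most the identity when $a$ is small. The same then holds for its tensor powers. With $\eta_j=2^{j(s+1/2)}z_j$, the likelihood ratio is
$$\prod_l\Big(1+n^{-1/2}\sum_jz_j\psi_j(X_l)\Big)=\sum_\alpha\Pi_\alpha z^\alpha .$$
Products over different sets of observations are orthogonal. Let $e_j$ be the unit multi-indices. For any real numbers $t_\alpha$,
$$\mathbb E_\theta\Big(\sum_\alpha t_\alpha\Pi_\alpha\Big)^2\le\sum_r\binom nrn^{-r}\sum_{j_1,\dots,j_r}t^2_{e_{j_1}+\dots+e_{j_r}}\le\sum_\alpha t_\alpha^2 .$$
Since $\mathbb E_\theta[g\Pi_\alpha]=c_\alpha2^{(s+1/2)\langle\alpha\rangle}$, duality gives (A.14).

Put $M_{jj'}=\int A\,\frac{\partial^2\pi}{\partial\theta_j\partial\theta_{j'}}\,d\theta$ and $\Sigma_i=\sum_{j+j'=i}M_{jj'}$. Then
$$\int A\,\partial^2\pi\,d\theta=a^{-2}h\sum_{i=0}^{2J}2^{is}\Sigma_i,\qquad |M_{jj'}|\le C\epsilon .$$
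For $j,j'\ge1$, integration by parts gives
$$M_{jj'}=(1+\mathbf 1_{j=j'})\int c_{e_j+e_{j'}}\,\pi,\qquad M_{0j}=-\int c_{e_j}\frac{\partial\pi}{\partial\theta_0}.$$

*Case $i>\ell$.* By (A.14), Cauchy–Schwarz and $J\le C\log n$, we have $|\Sigma_i|\le C\sqrt{v\log n}\,2^{-(s+1/2)i}$.

*Case $i\le\ell$.* Let $I=\{j:\ell-i<j<i/2,\ i-j\le J\}$. Take independent random signs $\varsigma$ and $(\varsigma_j)_{j\in I}$. Set $\eta_j=\varsigma_j$ and $\eta_{i-j}=\varsigma\varsigma_j$ for $j\in I$, and set the other coordinates to zero.

The average of $\varsigma A(\theta+\eta)$ over the signs is $O(\epsilon)$. It equals the sum of $c_\alpha$ over those $\alpha$ supported in $I\cup(i-I)$ for which every $\alpha_j+\alpha_{i-j}$ is even and $\sum_{j\in I}\alpha_{i-j}$ is odd. Each such $\alpha$ has the form $e_j+e_{i-j}+\alpha'$, where $j\in I$ and $\alpha'$ is supported on indices above $\ell-i$. Over such $\alpha'$,
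$$\sum_{\alpha'\ne0}2^{-(2s+1)\langle\alpha'\rangle}\le\prod_{j>\ell-i}\big(1-2^{-(2s+1)j}\big)^{-1}-1\le C2^{-(2s+1)(\ell-i)} .$$
Bound the terms with $\alpha'\neq0$ by (A.14) and Cauchy–Schwarz. This gives
$$\Big|\sum_{j\in I}c_{e_j+e_{i-j}}\Big|\le C\epsilon+C\sqrt{\mathbb E_\theta g^2\,\log n}\;2^{-(s+1/2)\ell}.$$
At most $2(\ell-i)+3$ terms of $\Sigma_i$ are not covered by $I$. After integrating over $\theta$,
$$|\Sigma_i|\le C(\ell-i+1)\epsilon+C\sqrt{v\log n}\,2^{-(s+1/2)\ell}.$$

Multiplying the bounds in the two cases by $2^{is}$ and summing proves the lemma. ∎

## Appendix B: Proof of Theorem 2

**Step I (tools, also used in Appendix C).** Let $Q=F^{-1}$ and $U_{(i)}=F(X_{(i)})$. Then
$$U_{(k\pm i)}-U_{(k)}=\pm\tfrac12(1\mp V)B_i^\pm, \tag{B.1}$$
where $B^+$ and $B^-$ are ordered samples of $k-1$ uniforms, and $B^+,B^-,V$ are independent. We have $B_i^\pm\sim\mathrm{Beta}(i,k-i)$ and $B_i^\pm=i/k+O_*(\sqrt i/n)$. Write $B=(B^+,B^-)$.

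The function $\log Q'$ has the same smoothness as $f$. Writing a difference quotient of $Q$ as an average of $Q'$, we get
$$\log\frac{Q(\frac12+y)-Q(\frac12+x)}{2\sigma(y-x)}=c_F(x+y)+e(x,y), \tag{B.2}$$
where $|c_F|\le C$, $|e|\le C(|x|+|y|)^s$ and $|\nabla e|\le C(|x|+|y|)^{s-1}$. For $s=1$ we take $c_F=0$, and the gradient bound holds almost everywhere. In particular,
$$\log|Z/T|=\log(\hat\sigma/\sigma)-c_FV/2+O(|V|^s). \tag{B.3}$$

**Lemma 3.** *Let $\alpha,\beta$ and $\kappa,\rho\ge0$ be functions of $B$ that are $O_*(n^{-c})$ for some $c>0$. Let $\gamma(z)$ depend on $B$ and be locally Lipschitz in $z$, with $\gamma(0)=0$ and $|\gamma'(z)|\le\kappa(1+|z|)$. Suppose that, w.o.p.,*
$$\log|Z/T|=\alpha+\beta Z+\gamma(Z)+O\big(\rho(1+Z^2)\big).$$
*Put $\Omega=\rho+|\alpha|^3+\beta^2+\kappa^{3/2}$. Then, uniformly in $t>0$,*
$$\mathbb P(|T|\le t)=2\Phi(t)-1+t\phi(t)\,\mathbb E\big[2\alpha+(1-t^2)\alpha^2+\gamma(t)+\gamma(-t)\big]+O(n^{-1}+\mathbb E\Omega).$$

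The lemma is proved in Section B.1.

**Step II (upper bound).** The bootstrap median is $X_{(k+I)}$, where $I$ is the nearest integer to $n(W-\frac12)$ and $W\sim\mathrm{Beta}(\frac{m+1}2,\frac{m+1}2)$. Thus $I$ is symmetric, $I=O_*(n/\sqrt m)$, and $\mathbb EI^2=n^2/(4m+8)+O(n/\sqrt m)$.

Put $w_i=\mathbb P(I=i)$ and $\nu=\sqrt m/n$. For $2\le p\le4$, define
$$M_p^\pm=2m^{p/2}\sum_{i\ge1}w_i(B_i^\pm)^p,\qquad \bar M=\tfrac12(M_2^++M_2^-).$$
We have $(B_i^\pm)^p=(i/k)^p+O_*(i^{p-1/2}n^{-p})$ and $\mathbb E(B_i^\pm)^2=i(i+1)/\{k(k+1)\}$. Minkowski's inequality then gives
$$\mathbb EM_p^\pm=O(1),\qquad M_p^\pm-\mathbb EM_p^\pm=O_*(\sqrt\nu),\qquad \mathbb E\bar M=\frac m{m+2}+O(\nu). \tag{B.4}$$
In particular $\frac14\le\bar M\le2$ w.o.p.

Let $A_i=U_{(k+i)}-U_{(k)}$. By (B.2),
$$(X_{(k+i)}-X_{(k)})^2=4\sigma^2A_i^2\{1+2c_F(V+A_i)+O(|V|^s+|A_i|^s)\}.$$
Sum against $mw_i$ and use (B.1). W.o.p.,
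$$\begin{aligned}(\hat\sigma_m^{(boot)}/\sigma)^2={}&\bar M+V(2c_F\bar M+M_2^--M_2^+)\\&+O\big(m^{-s/2}+|V|^s+m^{-1/2}(|M_3^+-M_3^-|+|V|)\big).\end{aligned} \tag{B.5}$$

If $m\le n^{1/3}$, then $\sqrt\nu\le n^{-5/12}$, and (B.5) equals $1+O(m^{-s/2})$ w.o.p. With (B.3), this gives $\mathcal E_n\le Cm^{-s/2}$; the bound is trivial for bounded $m$.

If $m>n^{1/3}$, Lemma 3 applies with $\gamma=0$, $\kappa=0$, $|\beta|\le Cn^{-1/2}$ and
$$\alpha=\tfrac12\log\max(\bar M,\tfrac14),\qquad \rho=m^{-s/2}+m^{-1/2}|M_3^+-M_3^-| .$$
By (B.4), each of $|\mathbb E\alpha|$, $\mathbb E\alpha^2$ and $\mathbb E\Omega$ is $O(m^{-s/2}+\nu)$. This proves the upper bound.

**Step III (the variance term is needed).** Let $m>n^{1/3}$ and let $F$ be uniform. The remainder in (B.5) is then $O(V^2)$, so we may take $\rho=1/n$. The error in Lemma 3 becomes $O(n^{-1}+m^{-3}+\nu^{3/2})=o(\nu)$. Evaluating at $t=1$ and $t=2$ eliminates $\mathbb E\alpha$ and gives
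$$\mathcal E_n\ge c\,\mathbb E\alpha^2-o(\nu)\ge c\operatorname{Var}M_2^+-o(\nu).$$

Put $j=\lceil n/(4\sqrt m)\rceil$. For $i\le j$, $\mathbb E[(B_i^+)^2\mid B_j^+]$ increases with $B_j^+$, so $\operatorname{Cov}((B_i^+)^2,B_j^+)\ge0$. For $i\ge j$, $\mathbb E[B_j^+\mid B_i^+]=(j/i)B_i^+$, so
$$\operatorname{Cov}\big((B_i^+)^2,B_j^+\big)=\frac{2j(i+1)(k-i)}{k^2(k+1)(k+2)} .$$
The normal limit of $W$ gives $\mathbb P(j\le I\le2j)\ge c$. Hence $\operatorname{Cov}(M_2^+,B_j^+)\ge c/n$. Since $\operatorname{Var}B_j^+\le j/k^2$, we get $\operatorname{Var}M_2^+\ge c/j$. Therefore $\mathcal E_n\ge c\nu$.

**Step IV (the bias term is needed).** For small $a>0$, the quantile function
$$Q(\tfrac12+x)=\frac{x+ax|x|^s}{1+a2^{-s}}$$
defines a member of $\mathcal F_s$. The increment of $x|x|^s$ over an interval of length $A$ is at least $2^{-s}A^{s+1}$. Jensen's inequality gives $\sum w_i|A_i|^{2+s}\ge(\sum w_iA_i^2)^{1+s/2}$, and $\sum w_iA_i^2\asymp1/m$ w.o.p.

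Let $T_0$ be the Studentized median of the underlying uniform sample. It follows that, w.o.p.,
$$|T|\le|T_0|\,\frac{1+a|V|^s}{1+cm^{-s/2}},\qquad |Z|\le C|T_0| .$$
Suppose $m\le\delta n$ with $\delta$ small. Then, for some $c'>0$, the event $|T_0|\le1+c'm^{-s/2}$ implies $|T|\le1$ w.o.p. Comparing both probabilities with the normal law yields $2\mathcal E_n\ge cm^{-s/2}-O(n^{-2})$.

Finally, $\nu\le m^{-s/2}$ when $m\le n^{1/3}$, and $m^{-s/2}\le\nu/\delta$ when $m>\delta n$. So Steps III and IV cover all $m$. ∎

### B.1 Proof of Lemma 3

W.o.p., $|Z|\le\log n$ and $|\alpha|+|\beta|+\kappa+\rho\le n^{-c/2}$. We work on this event, where $\Delta:=\log|Z/T|=o(1)$. The claim is trivial for $t>3\log n$, so assume $t\le3\log n$.

Write $Z=\pm te^y$. Then $|T|\le t$ exactly when $y\le\Delta$. Put
$$y_\pm=\alpha\pm\beta te^\alpha+\gamma(\pm t)=o(1).$$
For $|y|\le1$,
$$|\Delta-y_\pm|\le C(1+t)^2\big(|\beta||y-\alpha|+\kappa|y|+\rho\big)\le\tfrac12|y-y_\pm|+C(1+t)^4\Omega .$$
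Here we used $|y_\pm-\alpha|\le C(1+t)^2(|\beta|+\kappa)$ and $\kappa|\alpha|\le\kappa^{3/2}+|\alpha|^3$. Hence the event $\{y\le\Delta\}$ lies between two events of the form $\{y\le y_\pm+O((1+t)^4\Omega)\}$. For $|y|>1$ this is automatic.

Let $G(y)=2\Phi(te^y)-1$. Since $Z$ is independent of $B$, each bounding event has conditional probability
$$\tfrac12\sum_\pm G\big(y_\pm+O((1+t)^4\Omega)\big)+O(1/n).$$
On $[-1,1]$, the first three derivatives of $G$ are bounded and decay faster than any power of $t$.

Expand first about $\alpha$, which cancels the terms linear in $\beta$, and then about $0$. Use $G'(0)=2t\phi(t)$ and $G''(0)=2t(1-t^2)\phi(t)$, and take expectations. The discarded event contributes $O(1/n)$ by Cauchy–Schwarz. ∎

## Appendix C: Proof of Theorem 3

**Step I (orders of magnitude).** Put $\eta=d^{-1/2}=n^{-(s+1)/(4s+2)+o(1)}$. For $\frac32\le s\le2$, the definitions give
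$$\lambda\asymp\eta^2,\qquad D/n\asymp\eta/\sqrt L,\qquad \lambda n(D/n)^{2s}\asymp b^s, \tag{C.1}$$
$$n^{-1/2}\le\eta^{3/2},\qquad b^s\le\eta,\qquad \eta^3\le\eta^{s+1}\le n^{-1/11}b^s. \tag{C.2}$$

Write $W\prec a$ if $W=O_*(n^{C\tau}a)$ for an absolute constant $C$. We take $\tau$ so small that all these factors are absorbed by the polynomial margin in (C.2).

Below, $(i,i')$ runs over the pairs $(4^jD,4^{-j}D)$, so that $ii'=D^2$. Each of these indices, divided by $n$, is within a factor $n^{C\tau}$ of $\eta$. Since $D/d\ge n^{1/16-o(1)}$, the blocks $(0,d]$, $(i,4i]$ and $(i',4i']$ are all disjoint and lie below $k$.

Call a function of $B$ *even* or *odd* according to its behaviour when $B^+$ and $B^-$ are exchanged. Odd functions have mean zero.

**Step II (expanding the ingredients).** By (B.1)–(B.3), w.o.p.,
$$\log|Z/T|=\alpha_0+\tfrac12c_F(B_d^+-B_d^-)+\beta_0Z+\lambda\hat H+O(b^s), \tag{C.3}$$
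where $\beta_0$ is a function of $B$ with $|\beta_0|\le Cn^{-1/2}$, and
$$\alpha_0=\log\frac{k(B_d^++B_d^-)}{2d}+\frac1{4d}\prec\eta .$$
The second term in (C.3) is odd and $\prec\sqrt d/n\le\eta^2$.

Next define
$$\zeta_0(i)=\log\frac{B_{2i}^--B_i^-}{B_{2i}^+-B_i^+},\qquad P_i=\frac{\sqrt n}2\{2\zeta_0(i)-\zeta_0(2i)\}.$$
Then $P_i$ is odd and $P_i\prec\eta^{-1/2}$. Apply (B.2) to the four spacings in $\xi(i)$. There are three contributions.

1. The uniform spacings give $P_i+\frac{\sqrt n}2\log\frac{1+V}{1-V}=P_i+Z+O(|Z|^3/n)$.
2. The linear term involves only $N_i^\pm=2B_i^\pm+B_{2i}^\pm-B_{4i}^\pm$, which have mean zero and are $\prec\sqrt{\eta/n}$. It gives the even variable $S_i=-c_F\sqrt n(N_i^++N_i^-)/4\prec\eta^{1/2}$, with an error $\prec\eta^2$.
3. In the terms $e(x,y)$, replace each $(1\mp V)B_l^\pm$ by $l/k$. The arguments move by $\prec\sqrt{\eta/n}$, so by the gradient bound $\xi(i)$ changes by $\prec\eta^{s-1/2}$. What remains is a deterministic function $g_i(Z)$.

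For $|z|\le\log n$, we have $|g_i(z)|\le C\sqrt n(i/n)^s$ and $|g_i'(z)|\le C(i/n)^{s-1}$. Extend $g_i$ by constants outside this range. By (C.1) and (C.2), $g_i\prec b^{s/2}/\eta\le\eta^{-1/2}$. Altogether, w.o.p.,
$$\xi(i)=Z+P_i+S_i+g_i(Z)+O(n^{C\tau}\eta^{s-1/2}), \tag{C.4}$$
and the same holds for $i'$.

**Step III (multiplying out).** Put $g_i^\circ(z)=g_i(z)-g_i(0)$. The table lists all terms of $\lambda\xi(i)\xi(i')$, up to exchanging $i$ and $i'$, with their roles in Lemma 3.

| Term, to be multiplied by $\lambda$ | Size after multiplication | Role |
|---|---|---|
| $P_iP_{i'}$ | $\prec\eta$ | even part of $\alpha$ |
| $P_i\{S_{i'}+g_{i'}(0)\}$ | $\prec\eta^2+(\eta b^s)^{1/2}$ | odd part of $\alpha$ |
| $Z\{P_i+S_i+g_i(0)\}$ | coefficient $\prec\eta^{3/2}$ | $\beta Z$ |
| $Z^2$ | coefficient $\lambda$ | $\gamma$ |
| $P_i\,g_{i'}^\circ(Z)$ | derivative $\prec\eta^{s+1/2}\le\eta^2$ | $\gamma$, with mean zero |
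| $g_i(Z)g_{i'}(Z)$ | $O(b^s)$ by (C.1) | remainder |
| $S_i\,g_{i'}(Z)$ | $\prec(\eta^3b^s)^{1/2}$ | remainder |
| $S_iS_{i'}$, $Zg_i^\circ(Z)$, and products with the error in (C.4) | $\prec\eta^{s+1}$ | remainder |

By (C.2), every remainder is $O(b^s)$ w.o.p. Lemma 3 therefore applies with
$$\rho=b^s,\qquad \alpha\prec\eta,\qquad \beta\prec\eta^{3/2},\qquad \kappa\prec\eta^2,\qquad \mathbb E\gamma(\pm t)=\lambda t^2 .$$
In particular $\mathbb E\Omega=O(b^s)$. The even part of $\alpha$ is
$$\alpha_e=\alpha_0+\frac\lambda L\sum P_iP_{i'} .$$
The odd part has mean zero, is orthogonal to $\alpha_e$, and has second moment $O(b^s)$. Hence
$$\mathbb P(|T|\le t)=2\Phi(t)-1+t\phi(t)\big\{2\mathbb E\alpha_e+(1-t^2)\mathbb E\alpha_e^2+2\lambda t^2\big\}+O(b^s). \tag{C.5}$$

**Step IV (the cancellation).** Write $B_l^\pm=G_l^\pm/G_k^\pm$, where $G^\pm$ are the partial sums of two independent sequences of standard exponentials. The totals $G_k^\pm$ are independent of $B$. Put $\Xi=\frac{\sqrt n}2\log(G_k^-/G_k^+)$ and
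$$\bar\alpha_0=\log\frac{G_d^++G_d^-}{2d}+\frac1{4d},\qquad \bar P_i=P_i+\Xi,\qquad \bar\alpha=\bar\alpha_0+\frac\lambda L\sum\bar P_i\bar P_{i'} .$$
The variable $\bar P_i$ is $P_i$ computed from $G$ in place of $B$. Because the blocks are disjoint, $\bar\alpha_0$ and all the $\bar P_i,\bar P_{i'}$ are independent.

The logarithm of a Gamma$(l)$ variable has mean $\log l-\frac1{2l}+O(l^{-2})$ and variance $\frac1l+O(l^{-2})$. So $\bar P_i$ is centred, with variance $\frac{9n}{4i}\{1+O(1/i)\}$. By (4.1),
$$\mathbb E\bar\alpha=O(\eta^4),\qquad \mathbb E\bar\alpha^2=\frac1{2d}+\lambda^2\omega^2+O(\eta^4)=2\lambda+O(\eta^4).$$

It remains to return to $\alpha_e$. We have
$$\bar\alpha-\alpha_e=(\bar\alpha_0-\alpha_0)+\frac\lambda L\sum\Xi(P_i+P_{i'})+\lambda\Xi^2\prec\eta^{3/2}.$$
Here $\bar\alpha_0-\alpha_0$ is the logarithm of a convex combination of $G_k^+/k$ and $G_k^-/k$, with weights determined by $B$. By concavity, its conditional mean given $B$ lies between $\mathbb E\log(G_k^+/k)$ and $0$, so it is $O(1/n)$. Also $\mathbb E\Xi=0$ and $\mathbb E\Xi^2=1+O(1/n)$. Thus $\mathbb E[\bar\alpha-\alpha_e\mid B]=\lambda+O(1/n)$, and
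$$\mathbb E\alpha_e=-\lambda+O(b^s),\qquad \mathbb E\alpha_e^2=\mathbb E\bar\alpha^2+O(n^{C\tau}\eta^3)=2\lambda+O(b^s).$$
The expression in braces in (C.5) is therefore
$$-2\lambda+2\lambda(1-t^2)+2\lambda t^2+O\big((1+t^2)b^s\big)=O\big((1+t^2)b^s\big).$$
Since $b^s=(nL)^{-s^2/(2s+1)}$, the theorem follows. ∎
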